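# Sparse FFT for Functions with Frequency Support of Small Doubling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic sparse Fourier transform for $2\pi$-periodic functions of bandwidth $N$ whose frequencies lie in an unknown set $A$ with $|A|\le B$ and $|A+A|\le K|A|$. For fixed $K$ it needs $\mathcal O(B\log(B/\delta)\log^2N)$ operations and samples at points that do not depend on the input. Up to a relative error $\delta$, its $\ell^1$ error is at most a constant times the $\ell^1$ norm of the Fourier coefficients of the noise. With two rounds of sampling the runtime drops to $\mathcal O(B\log(B/\delta)\log N)$, and this constant becomes $\mathcal O(\log(B/\delta))$. Both versions use a precomputation of $\mathcal O(\sqrt B\log^{\chi}N)$ operations, where $\chi$ depends only on $K$. It produces $\mathcal O(\log N)$ dilations, most of which map any given such set $A$ to points at mutual distance $\Omega(1/B)$ modulo 1. For $K\ge3$ and $B\le N^{1-\Omega(1)}$ this number of dilations has optimal order.

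**Keywords.** deterministic sparse FFT, structured sparsity, small doubling, generalized arithmetic progression, expander graph

**AMS Subject Classification.** 65T50, 42A16, 11P70, 94A12

## 1 Introduction

If only $B$ of the $N$ Fourier coefficients of a function are significant, they can be computed in sublinear time. With randomization, $\mathcal O(B\log N\log(N/B))$ operations suffice even for noisy data [9]. The deterministic noise-robust algorithms of Iwen [12] and of Li and Nakos [13] need $B^2\log^{\mathcal O(1)}N$ operations. Prony-type methods use fewer samples but can be unstable, and the recent method in [7] assumes noiseless data and further hypotheses. The nearly linear deterministic algorithm in [5] concerns the Walsh–Hadamard transform.

The quadratic cost can be avoided for some structured supports. For an unknown interval of length $B$, Plonka and Wannenwetsch [16] achieve runtime $\mathcal O(B\log N)$ with adaptive samples. Bittens [1] achieves $\mathcal O\big(B\log B\frac{\log^2(N/B)}{\log\log(N/B)}\big)$ with samples fixed in advance, and asks which other supports can be treated. Bittens, Zhang and Iwen [2] handle unions of $n$ sets of $b$ consecutive values of univariate polynomials of bounded degree in time $bn^3\log^{\mathcal O(1)}N$. Randomized methods for several blocks are studied in [3], and known structured supports in [17].

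None of these deterministic bounds for noisy data is subquadratic for the support
$$\{\omega_0+v_1d_1+v_2d_2:\ 0\le v_1,v_2<\sqrt B\}\tag{1}$$
with unknown $\omega_0,d_1,d_2$, which describes the mixing products of two unknown tones. The method of [1] rests on the fact that one known modulus separates every interval of length $B$. No modulus of size $\mathcal O(B)$ does this for all sets (1) when $N$ is large.

In this paper we show that a bound $|A+A|\le K|A|$ on the support is enough to replace the interval assumption. We assume that $B$, $K$ and $N$ are known and that, as in [1], the function can be evaluated at points of our choice. For fixed $K$ and relative accuracy $\delta\ge2^{-N}$ we obtain the runtimes
$$\mathcal O\big(B\log\tfrac B\delta\,\log^2N\big)\quad\text{with fixed samples},\qquad \mathcal O\big(B\log\tfrac B\delta\,\log N\big)\quad\text{with two rounds of samples}.$$
The noise, measured in the $\ell^1$ norm of its Fourier coefficients, is amplified by an absolute constant in the first case (Theorem 4.1) and by $\mathcal O(\log(B/\delta))$ in the second (Theorem 4.2). The first result also covers unions of a fixed number of unrelated sets of small doubling.

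The powers of the logarithms in these runtimes do not depend on $K$, and the constants are quasi-polynomial in $K$. Finding the sampling points costs $\mathcal O(\sqrt B\log^\chi N)$ operations with $\chi=\log^{\mathcal O(1)}(2K)$, which is negligible once $B\ge\log^{2\chi}N$.

For example, for the sets (1) with $B\approx N^{1/4}$ and $\delta=1/N$, the total runtimes are $\mathcal O(B\log^3B)$ and $\mathcal O(B\log^2B)$. The first is within a factor $\log\log B$ of the bound in [1] for an interval, and the second has the order of the randomized bound in [9]. For a single interval the adaptive method of [16] remains faster.

The main work is to construct a short list of dilations that takes the place of the separating modulus (Theorem 3.7). A random list would do, but derandomizing it directly takes time polynomial in $N$. We instead reduce the problem to one so small that exhaustive search costs about $\sqrt B$ operations. Three ideas used here have precedents:

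- Reduction followed by exhaustive search is used for splitters in [15].
- Moduli are built one prime at a time, for a known set, in [4].
- Expanders are combined with geometric partitions in [8].

The filtering and median steps of the reconstruction are variants of standard ones [9, 12].

In §2 we collect the tools and describe what can be recovered from one dilation. The list is constructed in §3. In §4 we give the recovery algorithms, their bounds, and consequences for multivariate functions and norm discretization.

## 2 Preliminaries and Technical Background

### 2.1 Preliminaries

Let $N\ge4$, $2\le B\le N$ and $K\ge2$ be integers, and put $\Omega_N=\{-\lceil N/2\rceil+1,\dots,\lfloor N/2\rfloor\}$. Logarithms are to base 2. We write $e(\theta)=e^{2\pi i\theta}$, and $\|\theta\|$ is the distance from $\theta$ to $\mathbb Z$. We want to recover
$$f(x)=\sum_{\omega\in S}c_\omega e^{i\omega x},\qquad S\subset\Omega_N,$$
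from samples of $f+\eta$, where the noise $\eta$ is bounded and $2\pi$-periodic. We put $\mathbf c=(c_\omega)_{\omega\in\Omega_N}$, with $c_\omega=0$ outside $S$, and $\|\eta\|_\infty=\sup|\eta|$. If $\eta$ is the sum of an absolutely convergent Fourier series, $\|\mathbf c(\eta)\|_1$ denotes the $\ell^1$ norm of its coefficients. Otherwise this quantity is $\infty$.

Arithmetic operations, comparisons, rounding and evaluations of elementary functions have unit cost. From here on, constants in $\mathcal O(\cdot)$ are absolute.

**Definition 2.1 (Doubling and Separation).** A finite set $A$ has *doubling at most $K$* if $|A+A|\le K|A|$. A real number $\alpha$ *separates* $A\subset\mathbb Z$ *at resolution* $M$ if $\|\alpha(\omega-\omega')\|\ge1/M$ for all distinct $\omega,\omega'\in A$.

For $\alpha=1/M$ this is separation modulo $M$ as in [1, 12].

**Example 2.1.** A union of $n$ disjoint intervals of equal length has doubling at most $n+1$. A generalized arithmetic progression $\{\omega_0+\sum_{i=1}^rv_id_i:0\le v_i<H_i\}$ of rank $r$ has doubling at most $2^r$, whatever the $d_i$ are. It is called *proper* if the listed sums are distinct.

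We use the Plünnecke–Ruzsa inequality, which gives $|kA-lA|\le K^{k+l}|A|$ for iterated sumsets of a set of doubling at most $K$. We also use Ruzsa's covering lemma: for finite nonempty $A,P$ there is $X\subset A$ with $|X|\le|A+P|/|P|$ and $A\subset X+P-P$. Both can be found in [19]. Three further results are needed.

**Theorem 2.1** (Sanders [18, Theorem 1.1]). *If $\emptyset\ne A\subset\mathbb Z$ has doubling at most $K$, then $2A-2A$ contains a proper generalized arithmetic progression of rank $\mathcal O(\log^62K)$ and size at least $\exp(-\mathcal O(\log^72K))|A|$.*

**Theorem 2.2** (Discrete John theorem [19, Lemma 3.36]). *Let $\mathcal C\subset\mathbb R^k$ be an origin-symmetric convex body and $\mathcal L$ a lattice of rank $k$. There are $w_1,\dots,w_k\in\mathcal L$ and integers $H_i\ge0$ such that*
$$\mathcal C\cap\mathcal L\subset\Big\{\sum_iv_iw_i:\ v_i\in\mathbb Z,\ |v_i|\le H_i\Big\}\subset(2k^{2k}\mathcal C)\cap\mathcal L.$$

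**Theorem 2.3** (Powers of the Gabber–Galil graphs [11, §8]). *For every square $m$ and $0<\lambda\le1/2$ one can construct, in $\mathcal O(m\Delta)$ operations, a $\Delta$-regular multigraph on $m$ vertices with $\Delta=\lambda^{-\mathcal O(1)}$ whose averaging operator has $\ell^2$ norm at most $\lambda$ on functions of mean zero.*

### 2.2 Reconstruction of One Frequency

Let $J=\lceil\log N\rceil$.

**Lemma 2.4.** *Let $\omega\in\Omega_N$ and $|u_j-c\,e(2^{-j}\omega)|<|c|/2$ for $0\le j\le J$. Then $\omega$ can be computed from $u_0,\dots,u_J$ in $\mathcal O(J)$ operations.*

*Proof.* Suppose that $w=\omega\bmod2^{j-1}$ is known. Then $e(2^{-j}(\omega-w))=\pm1$, and the sign determines $\omega\bmod2^j$. The distance from $u_je(-2^{-j}w)$ to $\pm u_0$ is less than $|c|$ for the correct sign and greater than $|c|$ for the other. After $J$ steps we know $\omega\bmod2^J$, which determines $\omega$. □

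### 2.3 Reconstruction of Several Frequencies

We distribute the frequencies among $R\ge18$ buckets $b\in\mathbb Z_R$ by means of a filter.

**Lemma 2.5.** *Let $0<\gamma\le1/2$. There are a trigonometric polynomial $G(\theta)=\sum_\nu g_\nu e(\nu\theta)\ge0$ of degree $\mathcal O(R\log(1/\gamma))$ and a 1-periodic function $G_0\ge0$ with the following properties.*

1. *$G_0(\theta)=1$ for $\|\theta\|\le\frac1{2R}$, and $G_0(\theta)=0$ for $\|\theta\|\ge\frac5{2R}$.*
2. *For all $\theta$, we have $\sum_bG(\theta-\frac bR)=\sum_bG_0(\theta-\frac bR)=3$ and $\sum_b|(G-G_0)(\theta-\frac bR)|\le6\gamma$.*
3. *$\sum_{\nu\equiv a\bmod R}|g_\nu|\le3/R$ for all $a$.*

*Proof.* Let $\Lambda(\theta)=\max(0,1-R\|\theta\|)$. Its translates by the $b/R$ sum to 1. Its Fourier coefficients are nonnegative, and they sum to $1/R$ over each residue class modulo $R$, because $\Lambda(0)=1$ and $\Lambda(b/R)=0$ for $b\ne0$. Put $\Lambda_3(\theta)=\Lambda(\theta-\frac1R)+\Lambda(\theta)+\Lambda(\theta+\frac1R)$.

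Let $W$ be the probability density on $\mathbb R/\mathbb Z$ proportional to
$$\Big(\frac{\sin2\pi R\theta}{2R\sin\pi\theta}\Big)^{2k}.$$
It is a trigonometric polynomial of degree less than $2kR$. The quotient in brackets has modulus at most $1/(4R\|\theta\|)$, and it is at least $0.9$ for $|\theta|\le1/(8R)$. Hence the mass of $W$ outside $\|\theta\|\le1/(2R)$ is at most
$$\frac{4^{-k}/R}{0.81^k/(4R)}\le4\cdot3^{-k}.$$
This is at most $\gamma$ for some $k=\mathcal O(\log(1/\gamma))$.

Let $W_0$ be the normalized restriction of $W$ to $\|\theta\|\le1/(2R)$, so that $\|W-W_0\|_{L^1}\le2\gamma$. Set $G=\Lambda_3*W$ and $G_0=\Lambda_3*W_0$. Property 1 holds because $\Lambda_3$ equals 1 for $\|\theta\|\le1/R$ and vanishes for $\|\theta\|\ge2/R$. Property 2 follows from $\sum_b\Lambda_3(\theta-b/R)=3$. Property 3 follows from $|g_\nu|\le3\widehat\Lambda(\nu)$. □

The $g_\nu$ can be computed with one FFT of length $\mathcal O(kR)$. Given $\alpha$, let $b(\omega)\in\mathbb Z_R$ be the residue of $\lfloor R\alpha\omega+\frac12\rfloor$. For $0\le j\le J$ define
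$$U_j(b)=\sum_\nu g_\nu\,e(-\nu b/R)\,(f+\eta)\big(2\pi(2^{-j}+\nu\alpha)\big).\tag{2}$$
For each $j$ this needs $\mathcal O(R\log(1/\gamma))$ samples. Collecting the terms by the residue of $\nu$ and applying one FFT of length $R$ gives all $U_j(b)$ in $\mathcal O(R\log(R/\gamma))$ operations.

The procedure $\mathrm{Decode}(\alpha)$ starts with $\mathbf x=0$ and runs the method of Lemma 2.4 on $U_0(b),\dots,U_J(b)$ for each $b$. If this returns some $\omega\in\Omega_N$ with $b(\omega)=b$, it sets $x_\omega=U_0(b)$.

Call a bucket $b$ *simple* if at most one $\omega\in S$ has $b(\omega)$ within cyclic distance 2 of $b$.

**Lemma 2.6.** *Let $\mathbf x=\mathrm{Decode}(\alpha)$. There is a nonnegative vector $E=(E(b))_b$ with*
$$\|E\|_1\le3\|\mathbf c(\eta)\|_1+6\gamma\|\mathbf c\|_1,\qquad\|E\|_2\le3\sqrt{J+1}\,\|\eta\|_\infty+6\gamma\|\mathbf c\|_1,\tag{3}$$
*such that every simple bucket $b$ satisfies*
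$$\sum_{\omega\in\Omega_N:\ b(\omega)=b}|x_\omega-c_\omega|\le5E(b).$$

*Proof.* The function $e^{i\omega x}$ contributes $e(2^{-j}\omega)G(\alpha\omega-b/R)$ to (2). Put
$$E(b)=\max_j\Big|U_j(b)-\sum_{\omega\in S}c_\omega e(2^{-j}\omega)G_0(\alpha\omega-b/R)\Big|.$$
By property 2, replacing $G$ by $G_0$ contributes a vector of $\ell^1$ norm at most $6\gamma\|\mathbf c\|_1$, and $\eta$ contributes one of $\ell^1$ norm at most $3\|\mathbf c(\eta)\|_1$. By Parseval's identity and property 3, the contribution of $\eta$ to each $U_j$ has $\ell^2$ norm at most $3\|\eta\|_\infty$. This proves (3).

For a simple bucket the sum over $S$ reduces to one term $c'e(2^{-j}\omega')$, possibly with $c'=0$. The only element of $S$ that can lie in this bucket is $\omega'$, and if it does, then $c'=c_{\omega'}$.

If $|c'|>2E(b)$, Lemma 2.4 returns $\omega'$. The error in the bucket is then at most $E(b)$ if $b(\omega')=b$, and zero otherwise. If $|c'|\le2E(b)$, the error is at most $|U_0(b)|+|c'|\le5E(b)$. □

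## 3 Separation of Sets with Small Doubling

We first treat symmetric progressions. Fix an integer $r\ge2$ and $0<\varepsilon\le1/2$. In this section $a\lesssim b$ means $a\le(2/\varepsilon)^{r^{\mathcal O(1)}}b$.

For $d\in\mathbb Z^r$, integers $H_1,\dots,H_r\ge1$, real $\sigma>0$ and $q\in\mathbb N$ put
$$P_\sigma=\{\langle v,d\rangle:\ v\in\mathbb Z^r,\ |v_i|\le\sigma H_i\},\qquad F_\sigma(q)=|P_\sigma\cap q\mathbb Z|\ge1.$$
We call $P=P_1$ *admissible* if $P\subset[-N,N]$ and its *volume* $\prod_i(2H_i+1)$ is at most $B$. It need not be proper. We look for numbers $\alpha$ that keep $\alpha x$ away from the integers for all nonzero $x\in P$.

### 3.1 Choice of the Primes

The first lemma shows that a prime thins out a progression almost optimally as soon as it fails to divide one suitable element.

**Lemma 3.1.**

1. *For $\sigma,\sigma'>0$ and $z\in\mathbb Z$ we have $|P_\sigma\cap(z+q\mathbb Z)|\le\lceil2\sigma/\sigma'\rceil^rF_{\sigma'}(q)$.*
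2. *If a prime $p\le p_*$ does not divide some $x\in P_{\sigma/p_*}\cap q\mathbb Z$, then $F_\sigma(qp)\le4^rF_\sigma(q)/p$.*

*Proof.* Cut the box defining $P_\sigma$ into $\lceil2\sigma/\sigma'\rceil^r$ boxes with side lengths at most $\sigma'H_i$. Two elements of $z+q\mathbb Z$ coming from the same box differ by an element of $P_{\sigma'}\cap q\mathbb Z$. This gives the first claim.

For the second, the sets $jx+(P_\sigma\cap qp\mathbb Z)$ with $0\le j<p$ lie in distinct classes modulo $p$ and are contained in $P_{2\sigma}\cap q\mathbb Z$. Thus $pF_\sigma(qp)\le F_{2\sigma}(q)\le4^rF_\sigma(q)$. □

The element $x$ will depend on the primes chosen earlier. We therefore need small supplies of primes that work for all $x\in P$ at once. They come from the following form of the cutting lemma of computational geometry [6, 10], which we prove to make the dependence on $r$ explicit.

**Lemma 3.2.** *Let $Y\subset\mathbb R^r\setminus\{0\}$ be finite, let $\phi_1,\dots,\phi_k$ be linear forms, and let $0<\rho\le1/2$. Then $Y$ can be partitioned into at most $(2r/\rho)^{C_1r^2}$ classes, with $C_1$ absolute, such that on each class all but $\rho k$ of the forms have constant sign in $\{-,0,+\}$.*

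*Proof.* The sets $\{i:\phi_i(w)\phi_i(w')<0\}$, for $w,w'\in\mathbb R^r$, are unions of two intersections of two half-spaces in the space of forms. They form a system of VC dimension $\mathcal O(r)$. By the $\varepsilon$-net theorem [10], some $(2r/\rho)^{\mathcal O(1)}$ indices meet every such set of size greater than $\rho k/r^2$. Let $\Psi$ consist of the corresponding forms and the $r$ coordinate forms.

For $y\in Y$ consider the cone
$$\{w:\ \operatorname{sign}\phi(w)\in\{0,\operatorname{sign}\phi(y)\}\text{ for all }\phi\in\Psi\}.$$
It is polyhedral and pointed. By Carathéodory's theorem, $y$ is a combination, with strictly positive coefficients, of unit vectors $w_1,\dots,w_j$ on at most $r$ of its extreme rays. We classify $y$ by one such set $\{w_1,\dots,w_j\}$. Every extreme ray lies on a line cut out by $r-1$ members of $\Psi$, so there are at most $(2|\Psi|^{r-1}+1)^r$ classes.

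No member of $\Psi$ has strictly opposite signs at two of the $w_i$. Hence at most $\rho k/r^2$ forms do so for a given pair, and at most $\rho k$ do so for some pair. Every other form has the same sign at all strictly positive combinations of the $w_i$. □

We now fix the parameters
$$s=4r+5,\quad h=2s^2,\quad\beta=\frac\varepsilon{h+s},\quad g=\Big\lceil\frac{4h}\beta\Big\rceil,\quad p_*=\big\lceil C_0\,16^{rh}\varepsilon^{-4}B^{1/h}\log N\big\rceil,\tag{4}$$
where $C_0\ge1$ is a large absolute constant. Let $m\ge4$ be the least square with
$$m\ge\frac{4\log N}{\beta\log(p_*/2)}.\tag{5}$$
Then $mg=\mathcal O\big(h^3\varepsilon^{-2}(1+\log N/\log p_*)\big)$. By Chebyshev's bounds, $(p_*/2,p_*]$ contains $\Omega(p_*/\log p_*)$ primes, which is at least $mg$ for large $C_0$. We choose $m$ disjoint *groups* of $g$ primes from this interval. By (5), a nonzero integer in $[-N,N]$ has a prime factor in at most $\beta m/4$ groups.

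Put
$$\rho=\frac{\beta}{4\binom gh},\qquad n_0=(2r/\rho)^{C_1r^2},\qquad\lambda=\frac\beta4\sqrt{\varepsilon/n_0},$$
and take the graph of Theorem 2.3 with the groups as vertices. Its degree satisfies $\Delta\lesssim1$. A *random prime at $u$* is obtained by following a uniformly random edge from the vertex $u$ and picking a uniformly random prime of the group reached.

**Lemma 3.3.** *Let $P$ be admissible. All but $\varepsilon m$ vertices $u$ have the following property: for every nonzero $x\in P$, a random prime at $u$ divides $x$ with probability at most $\beta$.*

*Proof.* We first turn divisibility into a condition of real linear algebra. Let $Y$ be the set of $v\in\mathbb Z^r$ with $|v_i|\le H_i$ for all $i$ and $\langle v,d\rangle\ne0$. For every product $\Pi$ of $h$ distinct primes from one group, let $V_\Pi$ be the real span of those $v\in Y$ with $\Pi\mid\langle v,d\rangle$. Choose a linear form $\phi_\Pi$, possibly zero, that vanishes on $V_\Pi$ and at no point of $Y\setminus V_\Pi$. For $v\in Y$ we claim that
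$$\Pi\mid\langle v,d\rangle\quad\Longrightarrow\quad\phi_\Pi(v)=0\quad\Longrightarrow\quad\gcd(\Pi,\langle v,d\rangle)>1.\tag{6}$$

The first implication holds by definition. For the second, choose a basis of $V_\Pi$ among its generators, and a nonzero maximal minor $\mu$ of that basis. By (4),
$$|\mu|\le r!\prod_iH_i\le r!\,B<(p_*/2)^h<\Pi.$$
By Cramer's rule, $\mu v$ is an integer combination of the basis. So $\Pi\mid\mu\langle v,d\rangle$, and (6) follows.

Apply Lemma 3.2 to $Y$ and the $m\binom gh$ forms $\phi_\Pi$. For a class $Y'$, call a group *dangerous* if at least $h$ of its primes divide $\langle v,d\rangle$ for some $v\in Y'$. Fix $v'\in Y'$. By (6), a dangerous group has a form $\phi_\Pi$ that vanishes somewhere on $Y'$. There are two cases.

- The sign of this form is not constant on $Y'$. This accounts for at most $\rho m\binom gh=\beta m/4$ groups.
- The form vanishes at $v'$. By (6), the group then contains a prime factor of $\langle v',d\rangle$. This also accounts for at most $\beta m/4$ groups.

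Thus the dangerous groups of $Y'$ have density at most $\beta/2$. By Theorem 2.3 and Chebyshev's inequality, at most $16\lambda^2m/\beta^2=\varepsilon m/n_0$ vertices send more than a fraction $3\beta/4$ of their edges to these groups.

Exclude these vertices for each of the at most $n_0$ classes. At any remaining vertex, a random prime divides a given nonzero $x\in P$ with probability at most $3\beta/4+h/g\le\beta$. □

Let $t\ge0$ be the least integer with $B\le p_*^{t+r+1}$. By (4), $t\le h$. A *seed* consists of a uniformly random vertex $u$ and the choices that determine $t+s$ independent random primes $p_1,\dots,p_{t+s}$ at $u$. There are $m(\Delta g)^{t+s}\lesssim m$ equally likely seeds. Each defines
$$q=p_1\cdots p_t,\qquad Q=p_{t+1}\cdots p_{t+s}.$$

**Lemma 3.4.** *Let $P$ be admissible. With probability at least $1-2\varepsilon$, the seed satisfies*
$$qF_1(q)\le4^{rh}B\qquad\text{and}\qquad P\cap qQ\mathbb Z=\{0\}.\tag{7}$$

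*Proof.* Condition on a vertex with the property of Lemma 3.3, and put $q_j=p_1\cdots p_j$. Before $p_{j+1}$ is drawn, select a nonzero element $x_j$, if there is one, of $P_{1/p_*}\cap q_j\mathbb Z$ for $j<t$ and of $P\cap q_j\mathbb Z$ for $j\ge t$. With probability at least $1-(t+s)\beta\ge1-\varepsilon$, we have $p_{j+1}\nmid x_j$ whenever $x_j$ exists. Assume that this happens.

If $x_j$ exists for every $j<t$, Lemma 3.1(2) with $\sigma=1$ gives $qF_1(q)\le4^{rt}B$. Otherwise $F_{1/p_*}(q_j)=1$ for some $j<t$, so $F_1(q)\le(2p_*)^r$ by Lemma 3.1(1). In that case $t\ge1$, hence $p_*^{t+r}<B$ and $qF_1(q)\le2^rB$. This proves the first part of (7).

Since $q\ge(p_*/2)^t$ and $B\le p_*^{t+r+1}$, we obtain
$$F_{p_*}(q)\le(2p_*)^rF_1(q)\le2^{r+h}4^{rh}p_*^{2r+1}\le p_*^{2r+2}.$$
Suppose that $P\cap qQ\mathbb Z\ne\{0\}$. Then $x_j$ exists for $t\le j<t+s$. By Lemma 3.1(2) with $\sigma=p_*$, each of the last $s$ primes multiplies $F_{p_*}$ by at most $2\cdot4^r/p_*\le p_*^{-1/2}$. This gives $1\le F_{p_*}(qQ)\le p_*^{2r+2-s/2}<1$, a contradiction. □

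### 3.2 Choice of the Dilations

For a given seed we consider the dilations
$$\alpha(a)=\frac{1+qa}{qQ},\qquad a\in\mathbb Z_Q,$$
which are well defined modulo 1. We show that the unsuitable values of $a$ lie in a member of a small family that depends on $Q$ but not on $q$ or $P$.

A *pattern* is a set
$$\mathcal E=\Big\{\sum_{i=1}^{r+1}v_iw_i:\ v_i\in\mathbb Z,\ |v_i|\le H_i'\Big\}\subset\mathbb Z_Q^2,$$
with $w_i\in\mathbb Z_Q^2$ and integers $0\le H_i'<Q$. Larger $H_i'$ would give no new sets. There are at most $Q^{3(r+1)}$ patterns. Define
$$\mathcal A(\mathcal E)=\{a\in\mathbb Z_Q:\ ax+y=0\text{ for some }(x,y)\in\mathcal E\setminus\{(0,0)\}\},$$
and let $\mathcal F_Q$ be the family of those sets $\mathcal A(\mathcal E)$ that have at most $\varepsilon Q$ elements. Finally, put
$$\kappa=2(r+1)^{2(r+1)},\qquad M=\big\lceil2^{s+2}\kappa(2\kappa)^r4^{rh}B/\varepsilon\big\rceil\lesssim B.$$

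**Lemma 3.5.** *If (7) holds, there is $\mathcal A\in\mathcal F_Q$ such that $\|\alpha(a)x\|\ge1/M$ for all $a\notin\mathcal A$ and all nonzero $x\in P$.*

*Proof.* Put $Z=qQ/M$. Since $q\le4^{rh}B<M$, we have $Z<Q$. Consider
$$\mathcal L=\{(v,z)\in\mathbb Z^r\times\mathbb Z:\ \langle v,d\rangle\equiv z\bmod q\},\qquad\mathcal C=\prod_i[-H_i,H_i]\times[-Z,Z].$$
To $(v,z)\in\mathcal L$ associate the integers $x=\langle v,d\rangle$ and $y=(x-z)/q$. The map $(v,z)\mapsto(x,y)\bmod Q$ is a homomorphism. It therefore sends the progression given by Theorem 2.2 to a pattern $\mathcal E$. We take $\mathcal A=\mathcal A(\mathcal E)$.

Suppose that $\|\alpha(a)x\|<1/M$ for a nonzero $x\in P$. Then $(1+qa)x\equiv z\bmod qQ$ for an integer $z$ with $|z|<Z$. It follows that $x\equiv z\bmod q$ and $ax+y\equiv0\bmod Q$. The pair $(x,y)$ comes from a point of $\mathcal C\cap\mathcal L$, so its residue lies in $\mathcal E$. If this residue were zero, $Q$ would divide $z=x-qy$. Then $z=0$ and $x=qy\in qQ\mathbb Z$, contrary to (7). Hence $a\in\mathcal A$.

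It remains to show that $|\mathcal A|\le\varepsilon Q$. Every $a\in\mathcal A$ has a witness $(v,z)\in\kappa\mathcal C\cap\mathcal L$ with $(x,y)\not\equiv(0,0)$ and $ax+y\equiv0\bmod Q$.

If $z=0$, then $x=qy$, so $y\not\equiv0$ and $(1+qa)y\equiv0\bmod Q$. Some prime factor of $Q$ must divide $1+qa$. This holds for at most $2sQ/p_*\le\varepsilon Q/2$ values of $a$.

Now fix $z\ne0$ and $x$. If $ax+y\equiv0\bmod Q$ is solvable, it has $\gcd(x,Q)$ solutions. This number then divides $y$, hence $z$, and so it is at most $\gcd(z,Q)$. For each $z$, Lemma 3.1(1) leaves at most $(2\kappa)^rF_1(q)$ values of $x$. Since $Q$ has at most $2^s$ divisors,
$$\sum_{0<|z|\le\kappa Z}\gcd(z,Q)\le\sum_{k\mid Q}k\cdot\frac{2\kappa Z}k\le2^{s+1}\kappa Z.$$
So the witnesses with $z\ne0$ account for at most
$$2^{s+1}\kappa(2\kappa)^r\,qF_1(q)\,Q/M\le\varepsilon Q/2$$
values of $a$. □

This leads to the following construction, in which $T=\lceil6(r+1)s\,\varepsilon^{-1}\log p_*\rceil$.

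---

**Algorithm 1** List of Dilations

**Input:** $N,B,r,\varepsilon$. **Output:** a list of rational numbers, with repetitions allowed.

1. Form the groups of primes and the graph of §3.1.
2. For every seed:
   - Compute $q$ and $Q$, and find $\mathcal F_Q$ by enumerating all patterns.
   - For $j=1,\dots,T$, choose $a_j\in\mathbb Z_Q$ to minimize $\Sigma_j=\sum_{\mathcal A\in\mathcal F_Q}2^{|\{i\le j:\ a_i\in\mathcal A\}|}$.
   - Append $\alpha(a_1),\dots,\alpha(a_T)$ to the list.

---

### 3.3 Length and Cost of the List

**Lemma 3.6.** *Algorithm 1 returns $L\lesssim\log N$ numbers in $\lesssim\sqrt B(\log N)^{s^2+1}$ operations. For every admissible $P$, all but $4\varepsilon L$ entries $\alpha$ satisfy $\|\alpha x\|\ge1/M$ for all nonzero $x\in P$.*

*Proof.* Averaging over $a_j$ shows that $\Sigma_j\le(1+\varepsilon)\Sigma_{j-1}$, where $\Sigma_0=|\mathcal F_Q|\le p_*^{3(r+1)s}$. Each $\mathcal A\in\mathcal F_Q$ therefore contains at most
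$$\log|\mathcal F_Q|+T\log(1+\varepsilon)\le\tfrac12\varepsilon T+\tfrac32\varepsilon T=2\varepsilon T$$
terms of the sequence $(a_j)$. Together with Lemmas 3.4 and 3.5 this proves the last claim.

By (4), (5) and $B\le N$,
$$L\lesssim m\log p_*\lesssim\log N+\log p_*\lesssim\log N.$$
For one seed we enumerate at most $Q^{3(r+1)}$ patterns, at most $(2Q)^{r+1}$ points of each, and $Q$ values of $a$. Including the choice of the $a_j$, this costs
$$\lesssim Q^{4r+5}\le p_*^{s^2}\lesssim\sqrt B(\log N)^{s^2}$$
operations. There are $\lesssim\log N$ seeds. Sieving for the primes and building the graph fit within the same bound. □

**Theorem 3.7.** *There is $\chi=\log^{\mathcal O(1)}(2K)$ with the following property. Given $N,B,K$ and $0<\varepsilon\le1/2$, one can deterministically compute an integer $M$ and rational numbers $\alpha_1,\dots,\alpha_L$ with*
$$M\le(2/\varepsilon)^\chi B,\qquad L\le(2/\varepsilon)^\chi\log N,$$
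*in at most $(2/\varepsilon)^\chi\sqrt B\log^\chi N$ operations, such that every $A\subset\Omega_N$ of size at most $B$ and doubling at most $K$ is separated at resolution $M$ by all but $\varepsilon L$ of the $\alpha_l$.*

*Proof.* Let $A\neq\emptyset$ and let $P'\subset2A-2A$ be given by Theorem 2.1. Then $|P'|\le K^4B$ and $|A+P'|\le K^5|A|$. The covering lemma gives $X\subset A$ with $A\subset X+P'-P'$ and $|X|\le X_0=\exp(\mathcal O(\log^72K))$. Thus $A-A$ is covered by the at most $X_0^2$ symmetric progressions
$$\{-x,0,x\}+2P'-2P'\subset[-9N,9N],\qquad x\in X-X.$$
After adding zero generators, they have a common rank $r=\mathcal O(\log^62K)$, with $r\ge2$, that depends only on $K$. Since $P'$ is proper, their volumes are at most $4^rK^4B$.

Apply Lemma 3.6 with $4^rK^4N$, $4^rK^4B$ and $\varepsilon/(4X_0^2)$ in place of $N$, $B$ and $\varepsilon$. A union bound over the progressions completes the proof. □

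For fixed $K\ge3$ and $\varepsilon$, and for $B\le N^{1-\Omega(1)}$, the length of the list has optimal order among lists with $M=\mathcal O(B)$. This follows from the next bound.

**Proposition 3.8.** *Let $b=\lfloor B/2\rfloor$. If every $A\subset\Omega_N$ of size at most $B$ and doubling at most 3 is separated at resolution $M$ by at least one of $\alpha_1,\dots,\alpha_L$, then $(M/b)^L\ge\lfloor N/b\rfloor$.*

*Proof.* Take $\lfloor N/b\rfloor\ge2$ disjoint intervals $I\subset\Omega_N$ of length $b$. The union of any two has doubling at most 3, so in particular $M\ge b$. Keep only the $L'\le L$ dilations that separate an interval of length $b$.

To each $I$ associate the set
$$\prod_l\Big(\alpha_lI+\big(-\tfrac1{2M},\tfrac1{2M}\big)\Big)\subset(\mathbb R/\mathbb Z)^{L'},$$
which has measure $(b/M)^{L'}$. These sets are pairwise disjoint, since the union of any two intervals is separated in some coordinate. Their total measure is at most 1. □

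## 4 Recovery of Functions with Frequency Support of Small Doubling

### 4.1 Algorithm with Fixed Samples

We allow $S$ to be a union of $n$ unrelated sets of small doubling. All vectors are stored as lists of their nonzero entries.

---

**Algorithm 2** Sparse FFT for Supports of Small Doubling

**Input:** access to $f+\eta$, and $N,B,K,n,\delta$. **Output:** an estimate $\mathbf x$ of $\mathbf c$.

1. Precompute $M$ and $\alpha_1,\dots,\alpha_L$ by Theorem 3.7, for size $\min(B+1,N)$, doubling $K+1$ and $\varepsilon=1/(4n)$.
2. Compute the filter of Lemma 2.5 for $R=18M$ and $\gamma=\delta/240$.
3. For $l=1,\dots,L$, compute $\mathbf x^{(l)}=\mathrm{Decode}(\alpha_l)$.
4. Return the entrywise median of the $\mathbf x^{(l)}$, taken separately for real and imaginary parts.

---

### 4.2 Runtime, Sample and Error Bounds

**Theorem 4.1.** *There is $\chi=\log^{\mathcal O(1)}(2K)$ such that the following holds with $\Gamma=(2n)^\chi$. Let $2^{-N}\le\delta\le1/2$ and $S=A_1\cup\dots\cup A_n\subset\Omega_N$, where each $A_i$ has size at most $B$ and doubling at most $K$. Then the output of Algorithm 2 satisfies*
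$$\|\mathbf x-\mathbf c\|_1\le120\,\|\mathbf c(\eta)\|_1+\delta\|\mathbf c\|_1,\qquad\|\mathbf x-\mathbf c\|_2\le120\sqrt{\log N}\,\|\eta\|_\infty+\delta\|\mathbf c\|_1.$$
*Step 1 takes at most $\Gamma\sqrt B\log^\chi N$ operations. The remaining steps take at most*
$$\Gamma B\log\tfrac B\delta\,\log^2N\ \text{ operations}\qquad\text{and}\qquad\Gamma B\log\tfrac1\delta\,\log^2N\ \text{ samples}.$$
*The sampling points depend only on $N,B,K,n,\delta$.*

*Proof.* Fix $\omega\in\Omega_N$. Each set $A_i\cup\{\omega\}$ has doubling at most $K+1$. Hence at least $3L/4$ of the $\alpha_l$ separate all $n$ of these sets at resolution $M$. Call such indices $l$ good for $\omega$. For a good index, every $\omega'\in S\setminus\{\omega\}$ has $b(\omega')$ at distance at least 17 from $b(\omega)$, so the bucket of $\omega$ is simple.

At least $L/2$ indices satisfy $|\mathrm{Re}(x^{(l)}_\omega-c_\omega)|\ge|\mathrm{Re}(x_\omega-c_\omega)|$, and at least $L/4$ of them are good. For $k\in\{1,2\}$ it follows that
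$$|\mathrm{Re}(x_\omega-c_\omega)|^k\le\frac4L\sum_{l\text{ good for }\omega}|x^{(l)}_\omega-c_\omega|^k.$$
Sum over $\omega$, apply Lemma 2.6, and treat the imaginary parts in the same way. If $E_l$ denotes the vector of that lemma for $\alpha_l$, we obtain
$$\|\mathbf x-\mathbf c\|_k\le10\cdot4^{1/k}\max_l\|E_l\|_k.$$
Both error bounds now follow from (3) and $J+1\le2\log N$.

Step 3 evaluates (2) for $L(J+1)$ pairs $(l,j)$. This takes $\mathcal O(LJR\log(1/\delta))$ samples and, including the frequency identification, $\mathcal O(LJR\log(R/\delta))$ operations. Step 4 sorts at most $LR$ nonzero entries. Step 2 is one FFT of length $\mathcal O(R\log(1/\delta))$, and $\log(1/\delta)\le N$. Inserting the bounds of Theorem 3.7 and enlarging $\chi$ gives the stated costs. □

### 4.3 A Faster Algorithm with Two Rounds of Samples

For $n=1$, a single call of $\mathrm{Decode}$ suffices. A first round of samples, using only $j=0$, identifies a dilation under which little mass collides.

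**Theorem 4.2.** *Let $2^{-N}\le\delta\le1/2$, and let $S\subset\Omega_N$ have size at most $B$ and doubling at most $K$. After the precomputation of Theorem 3.7 with $\varepsilon=1/2$, a deterministic algorithm with two rounds of sampling returns $\mathbf x$ with*
$$\|\mathbf x-\mathbf c\|_1\le\mathcal O\big(\log\tfrac B\delta\big)\|\mathbf c(\eta)\|_1+\delta\|\mathbf c\|_1.$$
*It uses at most $\exp(\log^{\mathcal O(1)}2K)\,B\log\frac B\delta\log N$ samples and operations.*

*Proof.* Put $R=18M$, $D=\lceil\log(256B/\delta)\rceil$ and $\gamma=\delta/(636D)$. An *arc* is a set of 13 cyclically consecutive buckets. For $V\in\mathbb C^R$ and $\theta\ge0$ define
$$\Phi_\theta(V)=\min_{\mathcal I}\Big(\theta|\mathcal I|+\frac13\sum_{b\notin\bigcup\mathcal I}|V(b)|\Big),$$
where $\mathcal I$ ranges over families of arcs. Dynamic programming computes this in $\mathcal O(R)$ operations, after distinguishing whether bucket 0 is uncovered or covered by one of 13 arcs. Moreover, $|\Phi_\theta(V)-\Phi_\theta(V')|\le\frac13\|V-V'\|_1$.

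In the first round we compute the vector $V_l=U_0$ of (2) for each $\alpha_l$. We set $\theta_i=2^{-i}\max_l\|V_l\|_1$ for $0\le i<D$, and choose $l$ to maximize $\sum_i\Phi_{\theta_i}(V_l)$. In the second round we return $\mathrm{Decode}(\alpha_l)$. The two rounds cost $\mathcal O((L+J)R\log(R/\delta))$ operations. This cost and that of the filter are within the claimed bound.

For the error analysis put
$$V_l^0(b)=\sum_{\omega\in S}c_\omega G_0(\alpha_l\omega-b/R),\qquad\xi=3\|\mathbf c(\eta)\|_1+6\gamma\|\mathbf c\|_1,\qquad\Phi_\theta^*=\sum_{\omega\in S}\min(\theta,|c_\omega|).$$
The proof of Lemma 2.6 gives $\|V_l-V_l^0\|_1\le\xi$ for all $l$. The term of $\omega$ in $V_l^0$ has $\ell^1$ norm $3|c_\omega|$ and is supported within distance 2 of $b(\omega)$.

Some $\alpha_{l'}$ separates $S$ at resolution $M$. For this dilation no arc meets the supports of two terms. Therefore
$$\Phi_\theta(V_{l'}^0)\ge\Phi_\theta^*\qquad\text{and}\qquad\|V_{l'}^0\|_1=3\|\mathbf c\|_1.\tag{8}$$

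For the chosen $l$, call distinct $\omega,\omega'\in S$ *neighbours* if their buckets are within distance 4. The arc centred at $b(\omega)$ covers the terms of $\omega$ and of all its neighbours. Let $X_\theta$ be the set of $\omega$ with $|c_\omega|\ge\theta$ that have a neighbour $\omega'$ with $|c_{\omega'}|\ge\theta$.

The neighbour graph on $X_\theta$ has no isolated vertex. It thus has a dominating set of size at most $|X_\theta|/2$, namely the smaller colour class of a spanning forest. Place arcs at this set and at all $\omega\in S\setminus X_\theta$ with $|c_\omega|\ge\theta$. This shows that
$$\Phi_\theta(V_l^0)\le\Phi_\theta^*-\theta|X_\theta|/2.$$
By (8) and the choice of $l$, we conclude that $\sum_i\theta_i|X_{\theta_i}|\le\frac43D\xi$.

Let $S'$ be the set of $\omega\in S$ that have a neighbour $\omega'$ with $|c_{\omega'}|\ge|c_\omega|$, and let $\mathbf c'$ be the restriction of $\mathbf c$ to $S'$. We claim that
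$$\|\mathbf c'\|_1\le3D\xi+8B2^{-D}\|\mathbf c\|_1.\tag{9}$$
This is trivial if $\xi\ge\|\mathbf c\|_1$. Otherwise $2\|\mathbf c\|_1\le\theta_0\le4\|\mathbf c\|_1$, by (8) and because every $V_l^0$ has $\ell^1$ norm at most $3\|\mathbf c\|_1$. Each $\omega\in S'$ then either has $|c_\omega|<\theta_{D-1}$, or has $\theta_i\le|c_\omega|<2\theta_i$ and lies in $X_{\theta_i}$ for some $i$. Summing gives (9).

Now regard the terms with frequencies in $S'$ as part of the noise. No two elements of $S\setminus S'$ are neighbours, so every bucket becomes simple. Lemma 2.6 and (9) yield
$$\|\mathbf x-\mathbf c\|_1\le5(\xi+3\|\mathbf c'\|_1)+\|\mathbf c'\|_1\le53D\xi+128B2^{-D}\|\mathbf c\|_1\le159D\|\mathbf c(\eta)\|_1+\delta\|\mathbf c\|_1.\qquad□$$

### 4.4 Two Consequences

In several variables, an analogue of a short support is a symmetric convex body of unknown position, shape and orientation. We may also intersect it with an unknown lattice.

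**Corollary 4.3.** *Let $f$ be a function of $d$ variables with frequencies in $S=\omega_0+(\mathcal C\cap\mathcal L)\subset\Omega_N^d$, where $|S|\le B$. Here the point $\omega_0$, the origin-symmetric convex body $\mathcal C$ and the sublattice $\mathcal L\subset\mathbb Z^d$ are unknown. Then the bounds of Theorems 4.1 and 4.2 hold with $n=1$, $K=5^d$ and $2N^d$ in place of $N$.*

*Proof.* Take a maximal set of points of $2\mathcal C\cap\mathcal L$ around which the translates of $\frac12\mathcal C$ are disjoint. By comparing volumes, it has at most $5^d$ points. The translates of $\mathcal C\cap\mathcal L$ by these points cover $2\mathcal C\cap\mathcal L$, so $S$ has doubling at most $5^d$.

The homomorphism $\omega\mapsto\sum_i\omega_iN^{i-1}$ maps $\Omega_N^d$ injectively into $\Omega_{2N^d}$ and does not increase the doubling. Apply the theorems to $(f+\eta)(x,Nx,\dots,N^{d-1}x)$, and discard returned frequencies outside the image of $\Omega_N^d$. This substitution increases neither norm of the noise. □

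The list also discretizes norms. Temlyakov [20] constructed point sets that do this for all axis-parallel frequency boxes of a given size. With an additional factor $\log N$, one set of points is norming for all supports of bounded doubling.

**Corollary 4.4.** *There is $\chi=\log^{\mathcal O(1)}(2K)$ such that a set $X$ of at most $2^\chi B\log N$ points with the following property can be computed deterministically in $2^\chi(B\log N+\sqrt B\log^\chi N)$ operations. If $S\subset\Omega_N$ has size at most $B$ and doubling at most $K$, then*
$$\|\mathbf c\|_2\le\sqrt2\,\max_X|f|\qquad\text{and}\qquad\|f\|_\infty\le\sqrt{3K}\,\max_X|f|.$$

*Proof.* Use Theorem 3.7 with bandwidth $2N$, size $\min(KB,2N)$, doubling $K^4$ and $\varepsilon=1/2$. Let $X=\{2\pi j\alpha_l:1\le j\le2M,\ 1\le l\le L\}$. We may assume $S\ne\emptyset$. Some $\alpha=\alpha_l$ separates $S+S$, and hence also $S$.

By the Montgomery–Vaughan inequality [14], every trigonometric polynomial $u$ whose frequencies are separated by $\alpha$ at resolution $M$ satisfies
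$$\tfrac12\|\mathbf c(u)\|_2^2\le\frac1{2M}\sum_{j=1}^{2M}|u(2\pi j\alpha)|^2\le\tfrac32\|\mathbf c(u)\|_2^2,$$
where $\mathbf c(u)$ is its coefficient vector. Taking $u=f$ gives the first bound.

For the second, fix $x_0$ and let $w(x)=|S|^{-1}\sum_{\omega\in S}e^{i\omega(x-x_0)}$. The frequencies of $fw$ lie in $S+S$. Using the lower inequality for $fw$ and the upper one for $w$, we obtain
$$|f(x_0)|^2=|(fw)(x_0)|^2\le K|S|\,\|\mathbf c(fw)\|_2^2\le3K|S|\,\|\mathbf c(w)\|_2^2\max_X|f|^2=3K\max_X|f|^2.\qquad□$$

## 5 Conclusion

We have shown that bounded doubling of the frequency support suffices for a deterministic, noise-robust sparse FFT whose runtime is linear in $B$ up to fixed powers of logarithms, apart from the precomputation. The separating modulus of [1] is replaced by a list of logarithmically many dilations.

The results are asymptotic. The constants in (4) are far too large for practical use, and no implementation is claimed. Unlike the method of [1], the algorithms leave a relative error $\delta$ even for exact data. We do not know whether the dependence on $K$ can be made polynomial, whether a list of the same length can be given by a closed formula, or whether the runtime of Theorem 4.2 can be reached with fixed samples.

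## References

[1] S. Bittens. Sparse FFT for functions with short frequency support. *Dolomites Res. Notes Approx.*, 10:43–55, 2017.

[2] S. Bittens, R. Zhang and M. A. Iwen. A deterministic sparse FFT for functions with structured Fourier sparsity. arXiv:1705.05256, 2017.

[3] V. Cevher, M. Kapralov, J. Scarlett and A. Zandieh. An adaptive sublinear-time block sparse Fourier transform. *Proc. STOC*, 2017.

[4] T. M. Chan and M. Lewenstein. Clustered integer 3SUM via additive combinatorics. *Proc. STOC*, 2015.

[5] M. Cheraghchi and P. Indyk. Nearly optimal deterministic algorithm for sparse Walsh–Hadamard transform. arXiv:1504.07648, 2015.

[6] K. L. Clarkson. New applications of random sampling in computational geometry. *Discrete Comput. Geom.*, 2:195–222, 1987.

[7] A. R. Flouro and S. P. Chadwick. Certificate-governed CRT sparse FFT: verified global-label candidate construction under explicit decoding models. arXiv:2609.34086, 2026.

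[8] J. Fox, M. Gromov, V. Lafforgue, A. Naor and J. Pach. Overlap properties of geometric expanders. *J. Reine Angew. Math.*, 671:49–83, 2012.

[9] H. Hassanieh, P. Indyk, D. Katabi and E. Price. Nearly optimal sparse Fourier transform. *Proc. STOC*, pages 563–578, 2012.

[10] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2:127–151, 1987.

[11] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43:439–561, 2006.

[12] M. A. Iwen. Combinatorial sublinear-time Fourier algorithms. *Found. Comput. Math.*, 10:303–338, 2010.

[13] Y. Li and V. Nakos. Deterministic sparse Fourier transform with an $\ell_\infty$ guarantee. arXiv:1903.00995, 2019.

[14] H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. *J. London Math. Soc. (2)*, 8:73–82, 1974.

[15] M. Naor, L. J. Schulman and A. Srinivasan. Splitters and near-optimal derandomization. *Proc. FOCS*, 1995.

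[16] G. Plonka and K. Wannenwetsch. A deterministic sparse FFT algorithm for vectors with small support. *Numer. Algorithms*, 71:889–905, 2016.

[17] P. C. Reddy, A. Siripuram and B. Osgood. Fast DFT computation for signals with structured support. arXiv:2211.15299, 2022.

[18] T. Sanders. On the Bogolyubov–Ruzsa lemma. *Anal. PDE*, 5:627–655, 2012.

[19] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[20] V. N. Temlyakov. Universal discretization. arXiv:1708.08544, 2017.
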